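\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cU}{\mathcal U}
\newcommand{\RR}{\mathbb R}
\newcommand{\fh}{\widehat f}
\newcommand{\fl}{f^{\rm lin}}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}
\newcommand{\done}{\hfill$\blacksquare$}

\title{Kernel Methods with Non-smooth Losses Match\\ Ridge Regression in the Uniform Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least squares estimators built from a kernel or a basis attain optimal uniform rates when their effective dimension $N$ is below the sample size $n$ and their Lebesgue constant $\Lambda$ is small. For quantile regression and other non-smooth losses, comparable results have required either a much smaller dimension or a basis with local support. We show that neither is needed. For an arbitrary kernel on an arbitrary set, and a convex Lipschitz loss with a locally quadratic risk, the estimator equals a weighted ridge regression up to a uniform error $n^{o(1)}r_n^{3/2}$, where $r_n$ is the uniform rate of ridge regression. It suffices that $r_n$ is polynomially small and $\Lambda=n^{o(1)}$. The exponent $3/2$ is sharp, and the condition on $\Lambda$ cannot be relaxed to $\Lambda\le n^\delta$ for any fixed $\delta>0$. As a consequence, kernel quantile regression attains the minimax uniform rate for every H\"older smoothness and dimension, exactly with Sobolev kernels and up to logarithmic factors with the Gaussian kernel.
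\end{abstract}

\section{Introduction}
Non-smooth losses are a standard part of kernel-based learning. The check loss estimates conditional quantiles \cite{takeuchi}, and the absolute and $\epsilon$-insensitive losses protect against heavy tails. Many uses of the fitted function need accuracy at every input. Examples are confidence bands, plug-in decisions, and prediction under an unknown test distribution. For the squared loss, the estimator is linear in the responses and its uniform error is well understood. The effective dimension $N$ controls the noise, the Lebesgue constant $\Lambda$ controls the bias, and $N$ may be almost as large as $n$ \cite{bcck,cc}.

For a non-smooth loss there is no formula for the estimator. Convexity localizes it in a Hilbert norm, and passing to the uniform norm costs a factor $\sqrt N$. For a target of smoothness $s$ in dimension $d$, this gives the rate $n^{-(s-d/2)/(2s+d)}$, which is void when $s\le d/2$. Applying the conversion only to a linearization error of size $(N/n)^{3/4}$ recovers the right rate when $N^3\ll n$, that is, when $s>d$. Weaker restrictions are known for bases with local support. To our knowledge, it has remained open whether control of $N$ and $\Lambda$ alone is enough, as it is for least squares. This paper shows that it is, up to a factor $n^{o(1)}$ in the admissible dimension.

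\medskip\noindent\textbf{Our contributions.}
We prove a uniform Bahadur representation for any kernel and any design in terms of $N$, $\Lambda$ and the bias of ridge regression. It allows $N\le n^{1-\epsilon}$ for every $\epsilon>0$. It assumes no spatial decay of the kernel and no bound on its eigenfunctions, and the target need not belong to the reproducing kernel Hilbert space (RKHS). We deduce minimax uniform rates, boundary included, for Sobolev kernels and smoothing splines, and the same rates up to logarithms for the Gaussian kernel. We also treat pairwise measurements on an expander graph, where there is no low-dimensional geometry to localize in. Finally, we show that a polynomially large $\Lambda$ can make quantile regression inconsistent in a well-specified problem where least squares converges at the usual rate.

\medskip\noindent\textbf{Related work.} The closest results fall into two groups.

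\medskip\noindent\textbf{Uniform rates for smooth losses.}
Least squares series estimators are treated in \cite{bcck,cc}, and kernel ridge regression in \cite{ybp}. The recent preprint \cite{local} studies nonparametric least squares through local perturbations. Shang and Cheng \cite{sc} prove a functional Bahadur representation for smoothing splines with a smooth likelihood. Leave-one-out arguments give entrywise bounds for smooth losses on random comparison graphs \cite{cfmw}.

\medskip\noindent\textbf{Non-smooth losses.}
The linearization of a sample quantile goes back to Bahadur \cite{bahadur}, and Kiefer \cite{kiefer} found the exact order of its error. Pan and Zhou \cite{pz} bound this error in Euclidean norm in growing dimension. Hilbert-norm rates are known for kernel estimators \cite{sc11,es} and for smoothing and penalized splines \cite{kal,hs}. Belloni et al.\ \cite{bccf} obtain the optimal uniform rate for B-spline quantile regression when $s>d$ and $N^4/n$ is polynomially small. The closest work is that of Cattaneo, Feng and Shigida \cite{cfs}, who obtain optimal uniform rates and Bahadur representations for bases supported on the cells of a partition. For some such bases their restriction on $N$ is weaker than ours by a factor $n^{o(1)}$. Their theory does not cover RKHS penalties or bases without local support.

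\medskip\noindent\textbf{Notation.}
We write $\|f\|_\infty=\sup_{x\in\cX}|f(x)|$, $t^+=\max(t,0)$, and $u_i=u(x_i)$ for a function $u$. Constants $c,C>0$ may change between lines. They depend only on the constant $b$ below and, in the corollaries, on the fixed parameters of the example. We assume $n\ge3$.

\section{Problem formulation}

\subsection{Kernel-based estimation with a convex loss}
Let $\cH$ be an RKHS on a set $\cX$, with kernel $K$. We observe independent responses $y_1,\dots,y_n$ at inputs $x_1,\dots,x_n$, which are fixed until Section \ref{sec:random}. For a loss $L(y,\cdot)$ that is convex on $\RR$, let $\fh$ be any minimizer over $\cH$ of
\begin{equation}\label{eq:obj}
F(f)=\avg L\big(y_i,f(x_i)\big)+\frac\lambda2\|f\|_K^2 .
\end{equation}
The target is a bounded function $f^*$ on $\cX$. The score of observation $i$ is the random non-increasing function
\[
\psi_i(t)=-\partial_+L\big(y_i,f^*(x_i)+t\big),
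\]
where $\partial_+$ is the right derivative in the second argument. We denote by $a_i>0$ the slope of $-E\psi_i$ at zero. For the check loss at level $\tau$, we have $\psi_i(t)=\tau-1\{y_i\le f^*(x_i)+t\}$, and $a_i$ is the density of $y_i$ at its quantile $f^*(x_i)$.

\subsection{The equivalent kernel and the linearized estimator}
Equip $\cH$ with the inner product
\[
\langle f,g\rangle_\lambda=\avg a_if(x_i)g(x_i)+\lambda\langle f,g\rangle_K ,
\]
and let $G$ be its reproducing kernel, so that $f(x)=\langle f,G_x\rangle_\lambda$ with $G_x=G(x,\cdot)$. We only use that this inner product makes $\cH$ an RKHS. Thus $\|\cdot\|_K$ may be a seminorm, and $\lambda=0$ is allowed for a finite basis with a design of full rank. For $z\in\RR^n$ put $Wz=\avg z_iG_{x_i}$, and define
\[
f_\lambda=W\big(a_if^*(x_i)\big)_{i\le n},\qquad \fl=f_\lambda+W\big(\psi_i(0)\big)_{i\le n}.
\]
The function $\fl$ is kernel ridge regression with weights $a_i$ and responses $f^*(x_i)+\psi_i(0)/a_i$. Let $N\ge2$ and $\Lambda\ge1$ satisfy
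\[
\sup_xG(x,x)\le N,\qquad \sup_x\avg|G(x,x_i)|\le\Lambda .
\]
They bound the maximal effective dimension and the Lebesgue constant. The usual uniform error bound for $\fl$ is of order
\[
r_n=\|f_\lambda-f^*\|_\infty+\sqrt{\frac{N\log n}{n}} .
\]

\section{Main results}
We use two assumptions, with a common constant $b\ge1$.

\medskip\noindent\textbf{Assumption 1}: For all $i$ and $|t|\le1$, we have $|\psi_i(t)|\le1$, $a_i\in[1/b,b]$, and $|E\psi_i(t)+a_it|\le b|t|^{3/2}$.

\medskip\noindent\textbf{Assumption 2}: There is a set $T_0\subset\cX$ of at most $n^b$ points such that every $x\in\cX$ has some $x'\in T_0$ with $|f(x)-f(x')|\le b\|f\|_\lambda$ for all $f\in\cH$.

\medskip
Assumption 1 asks for smoothness of the expected loss only, and implies $E\psi_i(0)=0$. The bound on $\psi_i$ normalizes the local Lipschitz constant. For the check loss, the assumption holds if the response densities are uniformly $\frac12$-H\"older near the quantile and bounded above and below there. No moments are needed. It also covers the $\epsilon$-insensitive and Huber losses under similar conditions, and the logistic loss with bounded log-odds. It excludes the hinge loss, whose risk is not locally quadratic. Assumption 2 is a polynomial covering condition, used for union bounds.

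\subsection{Uniform linearization for a fixed design}

\begin{thm}\label{thm:fixed}
Under Assumptions 1--2 there are constants $C_0,C$, depending only on $b$, with the following property. Put
\[
\omega_n=C_0\Lambda\exp\sqrt{2\log N\,\log(C_0\Lambda)} .
\]
If $\omega_n^2r_n\le1$, then with probability at least $1-n^{-2}$ the objective \eqref{eq:obj} has a minimizer, and every minimizer satisfies
\[
\|\fh-\fl\|_\infty\le\omega_nr_n^{3/2},\qquad \|\fh-f^*\|_\infty\le Cr_n .
\]
\end{thm}

If $\Lambda=n^{o(1)}$ and $r_n\le n^{-\epsilon}$ for a fixed $\epsilon>0$, then $\omega_n=n^{o(1)}$ and the condition holds for large $n$. The factor $\omega_n$ enters the remainder only, so the rate of $\fh$ is $r_n$ up to a constant.

Limit laws also transfer from ridge regression. In the same regime, suppose that $\sigma_n^2={\rm Var}\,\fl(x)$ is at least $n^{-o(1)}r_n^2$. Then the remainder is $o(\sigma_n)$, and each summand of $\fl(x)-f_\lambda(x)$ is at most $N/n=o(\sigma_n)$. By Lindeberg's theorem, $(\fh(x)-f_\lambda(x))/\sigma_n$ is asymptotically standard normal.

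The proof passes from the Hilbert norm to the uniform norm through $J$ intermediate norms. Each tests the remainder against weights with first moment at most $\Lambda$ and a prescribed second moment. Each step multiplies the previous bound by $C\Lambda$ and adds a stochastic error of order $N^{1/(2J)}r_n^{3/2}$. The total loss is $(C\Lambda)^JN^{1/(2J)}$ in place of $\sqrt N$, and optimizing $J$ gives $\omega_n$.

\subsection{Convergence rates for a random design}\label{sec:random}
Now let $(x_i,y_i)$ be i.i.d.\ with $x_i\sim P$, and let $a_i=a(x_i)$. We take $\cH$ separable and all functions measurable. Let $G^\circ$ be the reproducing kernel of
\[
\langle f,g\rangle_\circ=\int afg\,dP+\lambda\langle f,g\rangle_K ,
\]
and let $N^\circ\ge2$ and $\Lambda^\circ\ge1$ bound $\sup_xG^\circ(x,x)$ and $\sup_x\int|G_x^\circ|\,dP$. Put
\[
f_\lambda^\circ(x)=\int aG_x^\circ f^*\,dP,\qquad r_n^\circ=\|f_\lambda^\circ-f^*\|_\infty+\sqrt{N^\circ\log n/n}.
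\]

\begin{thm}\label{thm:random}
Suppose that Assumption 1 holds conditionally on the inputs, and Assumption 2 holds with $\|\cdot\|_\circ$ in place of $\|\cdot\|_\lambda$. If $\Lambda^\circ=n^{o(1)}$ and $r_n^\circ\le n^{-\epsilon}$ for some fixed $\epsilon>0$, then for all large $n$, with probability at least $1-2n^{-2}$,
\[
\|\fh-\fl\|_\infty\le n^{o(1)}(r_n^\circ)^{3/2},\qquad \|\fh-f^*\|_\infty\le Cr_n^\circ .
\]
\end{thm}

In the next two corollaries $\cX=[0,1]^d$, the density of $P$ lies in $[1/b,b]$, Assumption 1 holds conditionally on the inputs, and $f^*$ lies in a fixed ball of the H\"older space $C^s(\cX)$. Neither the density nor $a$ needs to be continuous. The bounds hold for large $n$ with probability at least $1-2n^{-2}$.

\begin{cor}[Sobolev kernels and smoothing splines]\label{cor:sob}
Let $\cH=H^m(\cX)$ with an integer $m>d/2$, and $\|f\|_K^2=\sum_{|\nu|\le m}c_\nu\|D^\nu f\|_{L^2}^2$, where $c_\nu\ge0$, and $c_\nu>0$ for $|\nu|=m$. For any $0<s\le m$, let $h=(\log n/n)^{1/(2s+d)}$ and $\lambda=h^{2m}$. Then
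\[
\|\fh-f^*\|_\infty\le C\Big(\frac{\log n}{n}\Big)^{\frac s{2s+d}},\qquad \|\fh-\fl\|_\infty\le n^{-\frac{3s}{2(2s+d)}+o(1)} .
\]
\end{cor}

\begin{cor}[Gaussian kernel]\label{cor:gauss}
For any $s>0$, let $K(x,z)=\exp(-|x-z|^2/h^2)$ with $h=n^{-1/(2s+d)}$, and let $\lambda=1/n$. Then
\[
\|\fh-f^*\|_\infty\le n^{-\frac s{2s+d}}(\log n)^C,\qquad \|\fh-\fl\|_\infty\le n^{-\frac{3s}{2(2s+d)}+o(1)} .
\]
\end{cor}

The minimax uniform rate over a H\"older ball is $(\log n/n)^{s/(2s+d)}$ under Gaussian noise \cite{stone}. There, every conditional quantile differs from the mean by a known constant. So Corollary \ref{cor:sob} is rate optimal for quantile regression, and Corollary \ref{cor:gauss} is optimal up to logarithms.

\subsection{A non-local example and sharpness}
Theorem \ref{thm:fixed} does not need a Euclidean input space. Take a simple $D$-regular graph on $p$ vertices whose Laplacian has second smallest eigenvalue at least $D/b$. Let $\cX$ be the set of ordered pairs of vertices, let $\cH$ consist of the functions $(j,k)\mapsto\theta_j-\theta_k$ with $\theta\in\RR^p$, and observe one response on each edge.

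\begin{cor}[Pairwise measurements]\label{cor:graph}
Suppose that Assumption 1 holds, $f^*\in\cH$, $\lambda=0$, $p$ is large and $D\ge\exp(C\sqrt{\log p\,\log\log p})$. Then $\|\fh-f^*\|_\infty\le C\sqrt{\log p/D}$ with probability at least $1-n^{-2}$.
\end{cor}

The next result shows that neither the condition $\Lambda=n^{o(1)}$ nor the exponent $3/2$ can be improved.

\begin{prop}\label{prop:sharp}
Each of the following occurs along a sequence of quantile regression problems that satisfy Assumptions 1--2 with $b=2$, $f_\lambda=f^*$, and $r_n\le n^{-\epsilon}$ for some $\epsilon>0$.

(i) For any prescribed $\delta>0$: $\Lambda\le n^\delta$ and $\|\fl-f^*\|_\infty=O_P(r_n)$, but $\|\fh-f^*\|_\infty\ge1/4$ with probability tending to one.

(ii) $\Lambda=1$, and $\|\fh-\fl\|_\infty$ is not $o_P\big((N/n)^{3/4}\big)$.
\end{prop}

Table \ref{tab} collects the three examples.

\begin{table}[h]
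\centering
\caption{Upper bounds, up to constants, for any loss satisfying Assumption 1}\label{tab}
\begin{tabular}{lccc}
\toprule
Function space & Effective dimension & Lebesgue constant & Uniform error\\
\midrule
Sobolev, $0<s\le m$ & $h^{-d}$ & $1$ & $(\log n/n)^{s/(2s+d)}$\\
Gaussian, $s>0$ & $h^{-d}(\log n)^{2d}$ & $(\log n)^{2d}$ & $n^{-s/(2s+d)}(\log n)^C$\\
Expander of degree $D$ & $p$ & $\log p$ & $\sqrt{\log p/D}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
When the Lebesgue constant is subpolynomial, the uniform theory of a kernel estimator with a convex Lipschitz loss reduces to that of weighted ridge regression, throughout the range of polynomial rates. Some questions remain. Even for bounded $\Lambda$ we need $n/N\ge\exp(C\sqrt{\log N})$, and we do not know whether a polylogarithmic ratio suffices for every kernel. We have not determined the exact trade-off between $\Lambda$ and $n/N$ when both are powers of $n$. Unbounded scores and data-driven tuning are also not treated here.

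\appendix
\section{Technical proofs}
Sections \ref{A1} and \ref{A2} prove the two theorems, Section \ref{A3} the corollaries, and Section \ref{A4} the proposition. Besides the Hoeffding, Bernstein and bounded differences inequalities, we use the following published results.

\begin{lem}\label{lem:tools}
In (a) and (b), $\zeta_1,\dots,\zeta_n$ are independent, bounded and centered, and $\mathcal W\subset\RR^n$ is bounded. All constants are universal.
\begin{itemize}
\item[(a)] (Talagrand's inequality \cite{massart}.) Let $Z=\sup_{w\in\mathcal W}|\sum_iw_i\zeta_i|$. If $|w_i\zeta_i|\le H$ and $\sum_iw_i^2E\zeta_i^2\le V$ on $\mathcal W$, then $\Pr(Z>2EZ+C\sqrt{Vv}+CHv)\le e^{-v}$ for $v>0$.
\item[(b)] (Symmetrization and contraction \cite{lt}.) If $\varphi$ is $1$-Lipschitz with $\varphi(0)=0$ and $\sigma_i$ are independent signs, then $E\sup_w|\sum_i\varphi(w_i)\zeta_i|\le4E\sup_w|\sum_i\sigma_iw_i\zeta_i|$.
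\item[(c)] (Dual Sudakov inequality \cite{pt}.) If $g_1,\dots,g_n$ lie in a Hilbert space and $\|g_i\|^2\le N$, then $\{(\langle f,g_i\rangle)_{i\le n}:\|f\|\le1\}$ has a $\beta$-net in the maximum norm of size at most $\exp(CN\log n/\beta^2)$.
\item[(d)] (Matrix Chernoff inequality \cite{tropp}.) Let $A_i$ be independent positive semi-definite matrices of order at most $n$, with $\|A_i\|\le H$ and $\|\sum_iEA_i\|\le\mu$. Then $\Pr(\|\sum_iA_i\|\ge t)\le n(e\mu/t)^{t/H}$ for $t\ge e\mu$.
\item[(e)] (Covariance concentration \cite{oliveira}.) Let $Y_i$ be i.i.d.\ in a separable Hilbert space, with $\|Y_i\|^2\le H$ and $\|EY_1\otimes Y_1\|\le1$. Then $\Pr(\|\frac1n\sum_iY_i\otimes Y_i-EY_1\otimes Y_1\|\ge t)\le Cn^2e^{-cnt^2/H}$ for $0<t\le1$.
\end{itemize}
\end{lem}

\subsection{Proof of Theorem \ref{thm:fixed}}\label{A1}
Let $T=T_0\cup\{x_1,\dots,x_n\}$ and $|f|_T=\max_{x\in T}|f(x)|$. For $u\in\cH$, the definitions give
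\begin{equation}\label{eq:basic}
\avg u_i^2\le b\|u\|_\lambda^2,\qquad \|G_x\|_\lambda^2\le N,\qquad |G(x,z)|\le N,\qquad \|u\|_\infty\le|u|_T+b\|u\|_\lambda .
\end{equation}
Put $Z=\fl-f_\lambda$. Hoeffding's inequality and a union bound give $|Z|_T\le C\sqrt{N\log n/n}$ with probability at least $1-n^{-9}$. The same holds for $\|Z\|_\lambda$ by bounded differences, because $E\|Z\|_\lambda^2\le N/n$ and one response changes $\|Z\|_\lambda$ by at most $2\sqrt N/n$. So, for some $C_1\ge1$, with probability at least $1-2n^{-9}$,
\begin{equation}\label{eq:lin}
\|\fl-f^*\|_\infty\le C_1r_n .
\end{equation}
Set $r=3C_1r_n$ and $\Delta=r^{3/2}$. The hypothesis gives $r_n\le C_0^{-2}$, so for $C_0$ large,
\begin{equation}\label{eq:r}
N\log n/n\le r^2,\qquad r\le1/(4b),\qquad 1/n\le\Delta\le1 .
\end{equation}
No constant $C$ below depends on $C_0$. Let $\pi(t)=\max(-r,\min(t,r))$ and
\[
\phi_i(t)=\psi_i(\pi(t))-\psi_i(0).
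\]
We will use one elementary bound twice. If $d_1,\dots,d_n$ are independent and centered, with $|d_i|\le3$ and $Ed_i^2\le8br$, then
\begin{equation}\label{eq:bern}
E\|Wd\|_\lambda\le C\Delta,\qquad E|Wd|_T\le C\Delta,\qquad \Pr(|Wd|_T>C\Delta)\le n^{-9}.
\end{equation}
The first claim follows from $E\|Wd\|_\lambda^2\le8brN/n$. The others follow from Bernstein's inequality, since $Wd(x)$ has variance at most $8b^2r^3/\log n$ and summands bounded by $3r^2/\log n$.

\medskip\noindent\textbf{The intermediate norms.}
Let $\mathcal A$ be the convex hull of $\{\pm G_x:x\in T\}$. For $\beta>0$ define
\[
\cU_\beta=\{u\in\mathcal A:\|u\|_\lambda\le\beta\},\qquad [R]_\beta=\sup_{u\in\cU_\beta}\langle R,u\rangle_\lambda .
\]
Then $[R]_\beta\le\beta\|R\|_\lambda$ and $[R]_{\sqrt N}=|R|_T$. Since $\mathcal A$ is convex and compact, the minimax theorem gives
\[
\inf_{R'}\big\{\beta\|R'\|_\lambda+|R-R'|_T\big\}
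=\max_{u\in\mathcal A}\inf_{R'}\big\{\beta\|R'\|_\lambda+\langle R-R',u\rangle_\lambda\big\}=[R]_\beta .
\]
The infimum is attained in the finite-dimensional span of $\mathcal A$. Hence every $R\in\cH$ splits as
\begin{equation}\label{eq:split}
R=R'+R'',\qquad \|R'\|_\lambda\le[R]_\beta/\beta,\qquad |R''|_T\le[R]_\beta .
\end{equation}
Call $(\cU,\beta,\kappa)$ \emph{admissible} if $0<\beta\le\sqrt N$, $\kappa\ge1$, and either $\cU=\cU_{\kappa\beta}$, or $\kappa\beta=1$ and $\cU$ is the unit ball of $\|\cdot\|_\lambda$. Write $A(\cU)=\sup_{u\in\cU}\avg|u_i|$. This is at most $\Lambda$ in the first case and at most $\sqrt b$ in the second.

\medskip\noindent\textbf{Randomized scores.}
We replace each $\phi_i$ by a step function that is usually zero. Let $U_i$ be uniform on $[-1,1]$, independent of each other and of the data, and set
\[
I_i(t)=2\big(1\{\psi_i(\pi(t))>U_i\}-1\{\psi_i(0)>U_i\}\big),\qquad
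\chi_i=1\{\psi_i(r)\le U_i<\psi_i(-r)\}.
\]
The function $I_i$ is non-increasing, $|I_i|\le2\chi_i$, and $E[I_i(t)\mid y_i]=\phi_i(t)$. By Assumption 1,
\begin{equation}\label{eq:mean}
E\chi_i=\tfrac12E[\psi_i(-r)-\psi_i(r)]\le2br\le\tfrac12,\qquad |EI_i(t)+a_i\pi(t)|\le b\Delta .
\end{equation}
Let $\zeta_i(t)=I_i(t)-EI_i(t)$. Then $|\zeta_i(t)|\le2\chi_i+4br\le3$ and $E\zeta_i(t)^2\le8br$.

The next lemma bounds weighted sums of the $\zeta_i$. The weights have a controlled second moment, but their largest values are too big for Talagrand's inequality. We truncate them and pay for the excess with the second moment. This technique is used for importance weights by Ma, Pathak and Wainwright \cite{mpw} and, together with contraction for Lipschitz losses, by Feng et al.\ \cite{feng}. Here it must hold for a whole class of weights at once.

\begin{lem}\label{lem:trunc}
Let $(\cU,\beta,\kappa)$ be admissible, and let $\mathcal Q\subset\RR^n$ be a fixed set with $\log|\mathcal Q|\le C'nr^2/\beta^2$. With probability at least $1-2n^{-9}$,
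\[
\max_{q\in\mathcal Q}\ \sup_{u\in\cU}\Big|\avg u_i^+\zeta_i(q_i)\Big|\le C\kappa\Delta ,
\]
where $C$ depends only on $b$ and $C'$.
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem:trunc}.}
Let $M=\kappa\beta^2/\sqrt r$ and $\varphi(t)=\min(t^+,M)$. Fix $q$, write $\zeta_i=\zeta_i(q_i)$, and put $Z_q=\sup_{u\in\cU}|\avg\varphi(u_i)\zeta_i|$. Lemma \ref{lem:tools}(b) and \eqref{eq:bern} give, for both types of $\cU$,
\[
EZ_q\le4E\sup_{u\in\cU}\big|\langle W(\sigma_i\zeta_i)_{i\le n},u\rangle_\lambda\big|\le C\Delta .
\]
Apply Lemma \ref{lem:tools}(a) with
\[
V=8b^2r\kappa^2\beta^2/n,\qquad H=3M/n,\qquad v=(C'+9)nr^2/\beta^2 .
\]
Both $\sqrt{Vv}$ and $Hv$ are at most $C\kappa\Delta$. Moreover $nr^2/\beta^2\ge\log n$, by \eqref{eq:r} and $\beta^2\le N$. A union bound gives $\max_qZ_q\le C\kappa\Delta$ with probability at least $1-n^{-9}$.

For the excess, apply Lemma \ref{lem:tools}(d) to $A_i=\chi_iG_{x_i}\otimes G_{x_i}/n$ on the span of the $G_{x_i}$. We may take $\mu=2b^2r$ and $H=r/\log n$. With probability at least $1-n^{-9}$, we obtain $\avg\chi_iu_i^2\le Cr\|u\|_\lambda^2$ for all $u\in\cH$. Since $0\le t^+-\varphi(t)\le t^2/M$, on this event every $q$ and every $u\in\cU$ satisfy
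\[
\avg\big(u_i^+-\varphi(u_i)\big)|\zeta_i(q_i)|\le\frac1{nM}\sum_{i=1}^nu_i^2(2\chi_i+4br)\le\frac{Cr\kappa^2\beta^2}M=C\kappa\Delta .
\]
Adding the two bounds proves the lemma. \done

\medskip
The following lemma is the main step. It controls the nonlinear part of the score at $\fl+R$ by a norm of $R$ that is weaker than the one being tested. By \eqref{eq:split}, one part of $R$ has small entropy and the other is uniformly small. We treat the first by a union bound and the second by monotonicity, as in \cite{bahadur}. The dependence of $\fl$ on the data is removed by resampling the few scores with $\chi_i=1$.

\begin{lem}\label{lem:main}
Let $(\cU,\beta,\kappa)$ be admissible. With probability at least $1-3n^{-8}$, the following holds for all $R\in\cH$. If $g_i=(\fl+R-f^*)(x_i)$ and $\widehat\phi_i\in[\phi_i(g_i+),\phi_i(g_i-)]$, then
\begin{equation}\label{eq:main}
\sup_{u\in\cU}\avg u_i\big(\widehat\phi_i+a_i\pi(g_i)\big)\le C\,A(\cU)\big([R]_\beta+\Delta\big)+C\kappa\Delta .
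\end{equation}
The constant $C$ depends only on $b$.
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem:main}.}
The left side is at most $(2+b)A(\cU)$, so we may assume $[R]_\beta\le1$.

\emph{Step 1: resampling.} Put $\widetilde\psi_i=\psi_i(0)$ if $\chi_i=0$. If $\chi_i=1$, let $\widetilde\psi_i$ be a fresh draw from the law of $\psi_i(0)$ given $\chi_i=0$. On $\{\chi_i=0\}$ the function $I_i$ vanishes. The conditional law of $\widetilde\psi_i$ given $(\chi_i,I_i)$ is therefore always the same, and $(\widetilde\psi_i)_{i\le n}$ is independent of $(\chi_i,I_i)_{i\le n}$.

Let $\widetilde Z=W(\widetilde\psi_i-E\widetilde\psi_i)_{i\le n}$. Then $Z-\widetilde Z=Wd$ with $d_i=\psi_i(0)-\widetilde\psi_i+E\widetilde\psi_i$. These variables are independent and centered, with $|d_i|\le3$ and $Ed_i^2\le4E\chi_i\le8br$. By \eqref{eq:bern}, with probability at least $1-n^{-9}$,
\begin{equation}\label{eq:couple}
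|Z-\widetilde Z|_T\le C_2\Delta .
\end{equation}

\emph{Step 2: brackets.} Let $t$ range over the at most $C\log n$ numbers $2^j\Delta\le2$, $j=0,1,\dots$. By Lemma \ref{lem:tools}(c), the set $\{(R'(x_i))_{i\le n}:\|R'\|_\lambda\le t/\beta\}$ has a fixed $t$-net $\mathcal N_t$ in the maximum norm, with $\log|\mathcal N_t|\le CN\log n/\beta^2$. Let $\mathcal Q$ consist of the vectors
\[
q_i^\pm=(f_\lambda-f^*+\widetilde Z)(x_i)+z_i\pm(C_2+3)t,\qquad z\in\mathcal N_t ,
\]
over all such $t$. Then $\log|\mathcal Q|\le Cnr^2/\beta^2$. The set $\mathcal Q$ is independent of $(\chi_i,I_i)_{i\le n}$, so Lemma \ref{lem:trunc} applies conditionally on it. Let $\mathcal E$ be the event that \eqref{eq:couple} and the conclusion of Lemma \ref{lem:trunc} both hold. Then $\Pr(\mathcal E^c)\le3n^{-9}$.

Work on $\mathcal E$. Given $R$, take the smallest grid value $t\ge[R]_\beta$, so that $\Delta\le t\le2[R]_\beta+\Delta$. Split $R$ as in \eqref{eq:split} and take $z\in\mathcal N_t$ within $t$ of $(R'(x_i))_{i\le n}$. By \eqref{eq:couple}, the corresponding vectors satisfy $q_i^-<g_i<q_i^+$ and $q_i^+-q_i^-\le Ct$. If $\widehat I_i\in[I_i(g_i+),I_i(g_i-)]$, then $I_i(q_i^+)\le\widehat I_i\le I_i(q_i^-)$. Together with \eqref{eq:mean}, this gives
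\[
\zeta_i(q_i^+)-Ct\le\widehat I_i+a_i\pi(g_i)\le\zeta_i(q_i^-)+Ct .
\]
Write $u_i=u_i^+-(-u_i)^+$ and recall that $\cU=-\cU$. For all $u\in\cU$ we obtain
\begin{align}
\avg u_i\big(\widehat I_i+a_i\pi(g_i)\big)
&\le\avg u_i^+\zeta_i(q_i^-)-\avg(-u_i)^+\zeta_i(q_i^+)+CA(\cU)t\notag\\
&\le C\kappa\Delta+CA(\cU)\big([R]_\beta+\Delta\big).\label{eq:rand}
\end{align}

\emph{Step 3: removing the randomization.} By Markov's inequality, with probability at least $1-3n^{-8}$ the responses $y$ satisfy $\Pr(\mathcal E^c\mid y)\le1/n$. Fix such responses, and then fix $R$, $\widehat\phi$ and $u$. Write $\widehat\phi_i=\theta_i\phi_i(g_i+)+(1-\theta_i)\phi_i(g_i-)$ with $\theta_i\in[0,1]$, and set $\widehat I_i=\theta_iI_i(g_i+)+(1-\theta_i)I_i(g_i-)$. Bounded convergence gives $E[\widehat I_i\mid y]=\widehat\phi_i$. Take the conditional expectation of the left side of \eqref{eq:rand}. The event $\mathcal E^c$ contributes at most $(2+b)A(\cU)/n\le CA(\cU)\Delta$, and \eqref{eq:main} follows. \done

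\medskip\noindent\textbf{Proof of Theorem \ref{thm:fixed}.}
We first continue each loss quadratically outside $[-r,r]$. Define the convex functions
\[
\ell_i(t)=\int_0^t\big\{a_i(v-\pi(v))-\psi_i(\pi(v))\big\}\,dv,\qquad
\widetilde F(f)=\avg\ell_i\big((f-f^*)(x_i)\big)+\frac\lambda2\|f\|_K^2 .
\]
Let $O=\{f\in\cH:\max_i|(f-f^*)(x_i)|<r\}$. The difference $F-\widetilde F$ is constant on the closure of $O$. Since $\ell_i(t)\ge\frac{a_i}2((|t|-r)^+)^2-|t|$, the functional $\widetilde F$ is coercive in $\|\cdot\|_\lambda$ and has a minimizer. Let $\widetilde f$ be any minimizer, and put $R=\widetilde f-\fl$ and $g_i=(\widetilde f-f^*)(x_i)$. The first-order condition provides $\widehat\phi_i\in[\phi_i(g_i+),\phi_i(g_i-)]$ such that
\[
\lambda\langle\widetilde f,u\rangle_K=\avg u_i\big\{\psi_i(0)+\widehat\phi_i-a_i(g_i-\pi(g_i))\big\}\qquad\text{for all }u\in\cH .
\]
Adding $\avg a_i\widetilde f(x_i)u_i$ to both sides and subtracting $\langle\fl,u\rangle_\lambda$ yields
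\begin{equation}\label{eq:kkt}
\langle R,u\rangle_\lambda=\avg u_i\big(\widehat\phi_i+a_i\pi(g_i)\big).
\end{equation}

Apply Lemma \ref{lem:main} to the unit ball, with $\beta\le1$ and $\kappa=1/\beta$. By \eqref{eq:kkt},
\[
\|R\|_\lambda\le C\sqrt b\,\big(\beta\|R\|_\lambda+\Delta\big)+C\Delta/\beta .
\]
Taking $\beta$ to be a small constant gives $[R]_1\le\|R\|_\lambda\le C\Delta$.

Next let $J=\big\lceil\sqrt{\log N/(2\log(C_0\Lambda))}\big\rceil$ and $\kappa=N^{1/(2J)}$. For $j=0,\dots,J-1$, apply Lemma \ref{lem:main} to $(\cU_{\kappa^{j+1}},\kappa^j,\kappa)$. By \eqref{eq:kkt} and $\Lambda,\kappa\ge1$,
\[
[R]_{\kappa^{j+1}}+\kappa\Delta\le C\Lambda\big([R]_{\kappa^j}+\kappa\Delta\big).
\]
We have $[R]_{\kappa^J}=|R|_T$. Iterating and using \eqref{eq:basic}, we get $\|R\|_\infty\le(C_3\Lambda)^J\kappa\,r_n^{3/2}$, where $C_3$ depends only on $b$. Choose $C_0\ge C_3$. By the choice of $J$,
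\[
J\log(C_0\Lambda)+\frac{\log N}{2J}\le\log(C_0\Lambda)+\sqrt{2\log N\log(C_0\Lambda)}=\log\omega_n .
\]
Thus $\|R\|_\infty\le\omega_nr_n^{3/2}\le r_n$, and \eqref{eq:lin} gives $\|\widetilde f-f^*\|_\infty\le2C_1r_n<r$. We used \eqref{eq:lin} and $J+1\le n+1$ instances of Lemma \ref{lem:main}. So these bounds hold for all minimizers of $\widetilde F$ with probability at least $1-n^{-2}$.

On this event every minimizer $\widetilde f$ of $\widetilde F$ lies in the open set $O$. It is then a local, and hence global, minimizer of $F$. Let $\fh$ be any minimizer of $F$. The segment from $\widetilde f$ to $\fh$ consists of minimizers of $F$. Its points in the closure of $O$ also minimize $\widetilde F$, so they lie in $O$. The segment therefore never reaches the boundary of $O$. Hence $\fh$ minimizes $\widetilde F$ and satisfies the same bounds. \done

\subsection{Proof of Theorem \ref{thm:random}}\label{A2}
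We show that the empirical quantities are controlled by their population versions. Let $P_n$ be the empirical law of the inputs. For a bounded function $f$, define
\[
Sf=\int a(z)f(z)G_z^\circ\,(P-P_n)(dz)\in\cH .
\]
On $\cH$ we have $\langle f,g\rangle_\lambda=\langle(I-S)f,g\rangle_\circ$. Put $\delta=C\sqrt{N^\circ\log n/n}\le Cn^{-\epsilon}$, $B=\|f_\lambda^\circ-f^*\|_\infty$ and $v_0=S(f_\lambda^\circ-f^*)$. For large $n$, with probability at least $1-n^{-2}$,
\begin{equation}\label{eq:design}
\|S\|_{\circ\to\circ}\le\delta\le\tfrac12,\qquad \sup_x\int|G_x^\circ|\,dP_n\le C\Lambda^\circ,\qquad \|v_0\|_\circ+\|v_0\|_\infty\le C\delta B .
\end{equation}
The first bound is Lemma \ref{lem:tools}(e) with $Y_i=\sqrt{a(x_i)}\,G_{x_i}^\circ$. The second holds on $T_0$ by Bernstein's inequality, since $|G_x^\circ|\le N^\circ$ and $\int(G_x^\circ)^2dP\le bN^\circ$. It extends to $\cX$ because $\int|u|\,dP_n\le\sqrt{2b}\,\|u\|_\circ$ by the first bound. For the third, use bounded differences for $\|v_0\|_\circ$, Bernstein's inequality on $T_0$, and Assumption 2.

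Work on the event \eqref{eq:design}. Then $\frac12\|f\|_\circ^2\le\|f\|_\lambda^2\le\frac32\|f\|_\circ^2$. So we may take $N=2N^\circ$, and Assumption 2 holds for $\|\cdot\|_\lambda$ with $2b$ in place of $b$. Also $\|Sf\|_\infty\le C\Lambda^\circ\|f\|_\infty$. Let $k=\lceil1/\epsilon\rceil$. We bound the first $k$ terms of the Neumann series in the uniform norm and the rest in the Hilbert norm. For $v\in\cH$ and large $n$, this gives
\begin{equation}\label{eq:neumann}
\|(I-S)^{-1}v\|_\infty\le\sum_{j<k}(C\Lambda^\circ)^j\|v\|_\infty+2\sqrt{N^\circ}\,\delta^k\|v\|_\circ\le n^{o(1)}\|v\|_\infty+\|v\|_\circ .
\end{equation}
If $\max_i|z_i|\le1$, then $Wz=(I-S)^{-1}v$ with $v=\avg z_iG_{x_i}^\circ$. Here $\|v\|_\infty\le C\Lambda^\circ$ and $\|v\|_\circ\le\sqrt{2b}$. So \eqref{eq:neumann} allows us to take $\Lambda=n^{o(1)}$.

Finally, $(I-S)f_\lambda=f_\lambda^\circ-Sf^*$, and hence $f_\lambda-f_\lambda^\circ=(I-S)^{-1}v_0$. By \eqref{eq:design} and \eqref{eq:neumann}, its uniform norm is at most $n^{o(1)}\delta B\le B$. Therefore $r_n\le2r_n^\circ$ and $\omega_n=n^{o(1)}$. Theorem \ref{thm:fixed}, applied conditionally on the inputs, completes the proof. \done

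\subsection{Proof of the corollaries}\label{A3}
For the first two corollaries we bound $N^\circ$, $\Lambda^\circ$ and the bias, and apply Theorem \ref{thm:random}. The bounds on $\Lambda^\circ$ use the exponential weighting method of Combes and Thomas \cite{ct}. For the bias we use that, for every $g\in\cH$,
\begin{equation}\label{eq:bias}
f_\lambda^\circ(x)-g(x)=\int aG_x^\circ(f^*-g)\,dP-\lambda\langle G_x^\circ,g\rangle_K .
\end{equation}
Extend $f^*$ to a compactly supported $C^s$ function on $\RR^d$. Fix a function $\varphi$ whose Fourier transform is smooth, compactly supported and equal to one near zero. Put $\varphi_h=h^{-d}\varphi(\cdot/h)$ and $f_h=\varphi_h*f^*$. Taylor's formula gives the standard bounds
\begin{equation}\label{eq:moll}
\|f_h-f^*\|_\infty\le Ch^s,\qquad \|D^\nu f_h\|_\infty\le C_\nu h^{\min(0,s-|\nu|)} .
\end{equation}

\noindent\textbf{Proof of Corollary \ref{cor:sob}.}
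By the interpolation inequality for intermediate derivatives \cite{af}, $\|f\|_\circ^2$ is equivalent to $\sum_{|\nu|\le m}h^{2|\nu|}\|D^\nu f\|_{L^2}^2$, uniformly in $h\le1$. Sobolev's embedding on cubes of side $h$ gives $\|f\|_\infty\le Ch^{-d/2}\|f\|_\circ$, so $N^\circ\le Ch^{-d}$. The embedding $H^m\subset C^{1/4}$ gives $|f(x)-f(x')|\le Ch^{-m}|x-x'|^{1/4}\|f\|_\circ$. So Assumption 2 holds after enlarging $b$.

Fix $x$. For $0<\eta\le1$ let $\theta(z)=\exp(\eta\sqrt{1+|z-x|^2/h^2})$ and $v=\theta G_x^\circ$. For $1\le|\nu|\le m$ we have $|D^\nu\theta^{\pm1}|\le C\eta h^{-|\nu|}\theta^{\pm1}$. Leibniz's rule and the reproducing property then give
\[
(1-C\eta)\|v\|_\circ^2\le\langle\theta^{-1}v,\theta v\rangle_\circ=\theta(x)v(x)\le Ch^{-d/2}\|v\|_\circ .
\]
Fix $\eta$ small, so that $\|v\|_\circ\le Ch^{-d/2}$. Since $G_x^\circ=\theta^{-1}v$ and $\|\theta^{-1}\|_{L^2}\le Ch^{d/2}$, Leibniz's rule and the Cauchy--Schwarz inequality yield $\|D^\nu G_x^\circ\|_{L^1}\le Ch^{-|\nu|}$ for $|\nu|\le m$. In particular $\Lambda^\circ\le C$. By \eqref{eq:bias} with $g=f_h$ and \eqref{eq:moll}, the bias is at most $Ch^s+Ch^{2m}h^{-m}h^{s-m}\le Ch^s$. Hence $r_n^\circ\le Ch^s$. \done

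\medskip\noindent\textbf{Proof of Corollary \ref{cor:gauss}.}
\emph{Effective dimension.} Let $\|f\|_\circ\le1$. Then $\|f\|_K\le\sqrt n$ and $\|f\|_{L^2(\cX)}\le b$. Thus $f$ is Lipschitz with constant $\sqrt{2n}/h$, which gives Assumption 2 after enlarging $b$. It also extends to an entire function with $|f(z)|\le\sqrt n\exp(2|{\rm Im}\,z|^2/h^2)$ \cite[Section 4.4]{sc08}. Let $Q\subset\cX$ be a cube of side $h$ containing $x$, and let $k=\lceil\log_2n\rceil$. Let $g$ be the Taylor polynomial of $f$ at the center of $Q$, of degree less than $k$ in each variable. Cauchy's estimates on the polydisc of radius $h$ give $|f-g|\le C\sqrt n\,2^{-k}\le C$ on $Q$. Expanding in Legendre polynomials gives $|g(x)|\le k^dh^{-d/2}\|g\|_{L^2(Q)}$. Therefore $N^\circ\le Ch^{-d}(\log n)^{2d}$.

\emph{Lebesgue constant.} Fix $x$ and put $d\mu=a\,dP$. The identity $\langle G_x^\circ,K_z\rangle_\circ=K(x,z)$ reads
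\[
\lambda G_x^\circ(z)+\int K(z,z')G_x^\circ(z')\,\mu(dz')=K(x,z).
\]
Take $\eta\in\RR^d$ with $|\eta|^2=1/\log n$, and let $\theta(z)=e^{\eta\cdot(z-x)/h}$ and $v=\theta G_x^\circ$. Multiply by $\theta v$, integrate and symmetrize to get
\begin{equation}\label{eq:ct}
\lambda\int v^2d\mu+\iint K(z,z')\cosh\Big(\frac{\eta\cdot(z-z')}h\Big)v(z)v(z')\,\mu(dz)\mu(dz')=\int\theta K_xv\,d\mu .
\end{equation}
For a centered Gaussian vector $\xi$ with covariance $2I_d$,
\[
e^{-|t|^2}\cosh(\eta\cdot t)=e^{|\eta|^2/4}E\big[\cos(\xi\cdot\eta/2)\,e^{{\rm i}\xi\cdot t}\big].
\]
The cosine can be negative only if $|\xi\cdot\eta|>3$, which has probability at most $2n^{-9/4}$. So the double integral in \eqref{eq:ct} is at least $-Cn^{-9/4}\int v^2d\mu$. Since $\lambda=1/n$ and $\theta K_x\le e^{1/4}$, we obtain $\|v\|_{L^2(\mu)}\le Cn$ for large $n$.

Let $\rho=h\log^2n$. Taking $\eta$ along each of the $2d$ coordinate directions gives, for large $n$,
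\begin{equation}\label{eq:tail}
\int_{|z-x|>\rho}|G_x^\circ|\,dP\le Cn\exp\big(-(\log n)^{3/2}/\sqrt d\big)\le1/n .
\end{equation}
By the Cauchy--Schwarz inequality, the integral over $|z-x|\le\rho$ is at most $C\sqrt{\rho^dN^\circ}$. Hence $\Lambda^\circ\le C(\log n)^{2d}$.

\emph{Bias.} Dividing Fourier transforms shows that $\varphi=e^{-|\cdot|^2}*\widetilde\varphi$ for a Schwartz function $\widetilde\varphi$. So $f_h=\int K_zw(z)\,dz$, where $w=h^{-d}\widetilde\varphi_h*f^*$ satisfies $|w|\le Ch^{-d}$. Let $g=\int_{|z-x|\le2\rho}K_zw(z)\,dz$. Then $\|g\|_\infty\le\|g\|_K\le C(\log n)^{2d}$. By \eqref{eq:moll} and the Gaussian tail, $|g-f^*|\le Ch^s$ within distance $\rho$ of $x$. Also $\lambda\|G_x^\circ\|_K\le\sqrt{\lambda N^\circ}$. Now \eqref{eq:bias} and \eqref{eq:tail} give
\[
|f_\lambda^\circ(x)-f^*(x)|\le C\Lambda^\circ h^s+C(\log n)^{2d}\big(n^{-1}+\sqrt{N^\circ/n}\big).
\]
Since $h^{-d}/n=h^{2s}$, we conclude that $r_n^\circ\le h^s(\log n)^C$. \done

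\medskip\noindent\textbf{Proof of Corollary \ref{cor:graph}.}
Here $n=pD/2$, $f_\lambda=f^*$, and Assumption 2 holds with $T_0=\cX$ once $b\ge2$. Let $\mathbf L$ be the Laplacian with edge weights $a_i$. Its second smallest eigenvalue is at least $D/b^2$. For $x=(j,k)$, the function $G_x$ corresponds to $\theta=nv$, where $\mathbf Lv=e_j-e_k$. Thus $G(x,x)\le2nb^2/D=b^2p$ and $\avg|G(x,x_i)|\le D\|v\|_1$.

We bound $\|v\|_1$ as for electrical flows in \cite{km}. Let $\mathbf D$ be the diagonal of $\mathbf L$, and $\mathbf M=I-\frac12\mathbf L\mathbf D^{-1}$. This is a lazy reversible random walk with spectral gap at least $c$, and its stationary probabilities are comparable to each other. So $\|\mathbf M^t(e_j-e_k)\|_1\le\min(2,C\sqrt p\,e^{-ct})$. We may take $v=\frac12\mathbf D^{-1}\sum_{t\ge0}\mathbf M^t(e_j-e_k)$, which gives $\Lambda\le C\log p$. Hence $r_n\le C\sqrt{\log p/D}$ and $\omega_n\le\exp(C\sqrt{\log p\log\log p})$, and Theorem \ref{thm:fixed} applies. \done

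\subsection{Proof of Proposition \ref{prop:sharp}}\label{A4}
Fix an integer $m\ge2$ and let $k\to\infty$ with $k\equiv1\pmod3$. Put $p=k^m$ and $\cX=\{0,1,\dots,p\}$. Observe $k$ responses at each of $1,\dots,p$, so that $n=k^{m+1}$. For an integer $q\le p$, let $\cH$ consist of the functions with
\[
f(0)=q^{-1/2}\sum_{j=1}^qf(j).
\]
Take $\lambda=0$, $f^*=0$, the check loss with $\tau=1/3$, and responses uniform on $[-1/3,2/3]$. Assumptions 1--2 hold with $a_i=1$ and $b=2$. For $j,l\ge1$ we have $G(j,l)=p\,1\{j=l\}$ and $G(0,j)=pq^{-1/2}1\{j\le q\}$, while $G(0,0)=p$. Thus $N=p$, $\Lambda=\sqrt q$ and $r_n=\sqrt{\log n/k}$.

For $j\ge1$, the value $\fh(j)$ is the order statistic of rank $(k+2)/3$ in cell $j$. These values are independent, with variance at most $1/(4k)$ and mean
\[
\frac{k+2}{3(k+1)}-\frac13=\frac1{3(k+1)} .
\]

(i) Take $q=k^2$ and $m+1\ge1/\delta$, so that $\Lambda=k\le n^\delta$. Then $\fh(0)$ has mean $k/(3(k+1))$ and variance at most $1/(4k)$, so it tends to $1/3$ in probability. The bound \eqref{eq:lin} does not involve $\Lambda$ and still holds.

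(ii) Take $q=1$. Then $(\fh-\fl)(1)$ is the Bahadur remainder of a sample quantile from $k=n/N$ uniform observations. By Kiefer's theorem \cite{kiefer}, $k^{3/4}$ times this remainder converges in law to a non-degenerate limit. \done

\end{document}
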